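# On Inference for the *K*-Function of Inhomogeneous Spatial Point Processes With an Unknown Covariate-Driven Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the $K$-function can be estimated at the parametric rate from one planar point pattern whose intensity is an unknown function, the link, of an observed stationary ergodic covariate field. We assume that the intensity and the pair correlation function are bounded away from zero and infinity, that the latter is isotropic and smooth, and that the cumulant densities decay at specified polynomial rates. For arbitrary measurable links and pair correlations with a known bound on their range, we prove a dichotomy. If the covariate map is one-to-one outside a null set, no estimator is uniformly consistent. In every other case the minimax rate is $n^{-1/2}$, where $n$ is the area of the window. The bound on the range is unnecessary if the covariate has an occupation density. For $p$ covariates satisfying Gaussian-type regularity conditions of index $H$, and links of Hölder smoothness $s>0$, the rate $n^{-1/2}$ is attainable if and only if $s\ge(p-2/H)/4$. In all these root-$n$ cases except equality at the threshold, we give a consistent nonparametric variance estimator. It yields asymptotically exact confidence intervals when the variance is nondegenerate, which is automatic for Cox processes.

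**Keywords:** Intensity reweighted stationary processes; Minimax estimation; Occupation measure; Variance estimation

## 1. INTRODUCTION

Consider a simple point process $N$ on $\mathbb R^2$, observed in a square $W$ of area $n$, and a covariate map $X$ that is known throughout $W$. Write $\lambda$ and $\lambda_2$ for the first- and second-order intensity functions of $N$. We assume isotropic second-order intensity reweighted stationarity (Baddeley, Møller, and Waagepetersen 2000), with the inhomogeneity caused by the covariate:

$$\lambda_2(u,v)=\lambda(u)\lambda(v)g(|u-v|),\qquad \lambda(u)=\rho\{X(u)\}. \tag{1}$$

We call $\rho$ the link. The clustering that remains after accounting for $X$ is measured by

$$K(t)=\int_0^t g\,d\nu,\qquad \nu(dr)=2\pi r\,dr.$$

The usual estimator of $K(t)$ weights each pair of events by its inverse fitted intensities. Its theory is well developed when $\rho$ has a known parametric form. In that setting, Guan (2009) estimated its variance without a model for the dependence, Waagepetersen and Guan (2009) studied model fitting based on it, and Svane, Biscio, and Waagepetersen (2023) proved a functional central limit theorem. Guan (2009) also warned that a misspecified intensity can make the analysis misleading. Some restriction on the intensity is unavoidable, since a realization of a Cox process is also a realization of an inhomogeneous Poisson process. This ambiguity between heterogeneity and clustering goes back to Bartlett (1964).

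We ask how much must be known about $\rho$. We work conditionally on a stationary ergodic covariate, under the positivity, smoothness and weak dependence conditions (2) and (3) below. There are three results.

1. Let $\rho$ be merely measurable, and let $g=1$ beyond a known distance. Then $K(t)$ either cannot be estimated uniformly consistently or can be estimated at the rate $n^{-1/2}$. The first case occurs exactly when $X$ is one-to-one outside a null set. If $X$ has an occupation density, the rate $n^{-1/2}$ holds without a bound on the range of $g$ (Theorem 1).
2. Let $X$ consist of $p$ covariates of regularity $H$ in the sense of (18)–(20), and let $\rho$ have Hölder smoothness $s>0$. Then the rate $n^{-1/2}$ is attainable exactly when $s\ge(p-2/H)/4$ (Theorem 2).
3. In these root-$n$ cases, apart from equality at the threshold, subblocks give a consistent variance estimator. The studentized estimator is asymptotically normal if its variance is nondegenerate (Theorem 3).

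For example, with two nondegenerate smooth covariate maps, root-$n$ inference requires nothing of the link beyond positive upper and lower bounds. We also do not need the third- and fourth-order reweighted stationarity assumed by Guan (2009).

Earlier work on unknown links has mostly concerned the intensity itself (Guan 2008; Baddeley et al. 2012; Giordano, Kirichenko, and Rousseau 2023). Lin et al. (2025) obtained root-$n$ inference for a first-order parameter, given a nuisance estimator with error $o_p(n^{-1/4})$. Shaw, Møller, and Waagepetersen (2021) reduced the bias that kernel intensity estimates cause in the empirical $K$-function. The closest threshold result concerns the error variance in regression with $p$ covariates and independent observations, where the critical smoothness is $p/4$ (Robins et al. 2008; Cai, Levine, and Wang 2009; Aronow and Lopatto 2026). In our problem the covariates trace out a continuous surface, which lowers the threshold by $1/(2H)$. To our knowledge, both this threshold and the dichotomy are new.

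Our method does not estimate $\rho$. If $X(x)=X(y)$, then the pairs $(x,v)$ and $(y,v)$ have the same intensity product but different lags. Comparing them identifies a ratio of values of $g$, and such ratios can be chained out to distances at which $g=1$. The use of control pairs is familiar from case-control studies (Diggle et al. 2007) and from shuffle corrections for spike trains (Perkel, Gerstein, and Moore 1967). Here the covariate map supplies the controls. The double difference in Section 4 has the algebraic form of the estimator of Landy and Szalay (1993), and its squared bias follows the same principle as difference-based variance estimation. Our lower bounds adapt the standard device of hiding random variation in a rough mean function.

Section 2 gives the model and a general estimating equation. Sections 3 and 4 treat arbitrary and smooth links, and Section 5 treats variance estimation. Examples and limitations are in Sections 6 and 7. The proofs are in the Appendix.

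## 2. THEORETICAL BACKGROUND

### 2.1 The Model

Let $X$ take values in a standard Borel space. We assume that it is stationary and ergodic, meaning that it is generated by a jointly measurable, ergodic, probability-preserving action of $\mathbb R^2$. All statements about $N$ are conditional on $X$.

Fix $0<t\le R$, $b\in(0,1/2]$, and constants $\Gamma_j\ge j^{3j}$. Let $\|\cdot\|_{C^s}$ be the largest of the sup norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Let $c_j$ be the $j$th factorial cumulant density of $N$. Thus $c_1=\lambda$, and each joint intensity is the sum, over partitions of its arguments, of products of the $c_j$. We assume

$$b\le\rho\le 1/b,\qquad g\ge b,\qquad \|g\|_{C^{3/2}[0,\infty)}\le 1/b, \tag{2}$$

$$|c_j(u_1,\dots,u_j)|\le\Gamma_j\{1+\operatorname{diam}(u_1,\dots,u_j)\}^{1-2j},\qquad j\ge2. \tag{3}$$

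Condition (3) is a quantitative form of Brillinger mixing. It implies $|g(r)-1|\le C(1+r)^{-3}$. With suitable constants, (2) and (3) hold for inhomogeneous Thomas and Matérn cluster processes, and for log-Gaussian Cox processes with exponential covariance.

Given $X$, let $\mathcal P_0$ be the class of laws satisfying (1)–(3) for some measurable $\rho$. If $X$ takes values in $\mathbb R^p$ and $s>0$, let $\mathcal P_s$ be the subclass with $\|\rho\|_{C^s}\le1/b$. A superscript $R$ denotes the further restriction that $g=1$ on $(R,\infty)$. The minimax error is

$$e_n(\mathcal P)=\inf\Big\{x:\ \text{some estimator }\hat K\text{ satisfies }\sup_{P\in\mathcal P}P(|\hat K-K(t)|>x)\le\tfrac14\Big\}. \tag{4}$$

It depends on the realized covariate map. Our upper bounds hold with any fixed positive level in place of $1/4$.

"With high probability" means on events for $X$ whose probabilities tend to one. The letters $c$ and $C$ denote positive constants. These and the tuning constants may depend on the class and on the law of $X$, but not on $n$ or on the law of $N$ within the class.

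### 2.2 Balanced Estimating Equations

For a kernel $\kappa$ on $W^2$, let $U(\kappa)$ be the sum of $\kappa(u,v)$ over ordered pairs of distinct events in $W$. A function of distance that appears in a kernel is evaluated at $|u-v|$. Test functions $f$ on $[0,R]$ are extended by zero, and $\|f\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,R],\nu)$. Put

$$\psi=1/g\ \text{ on }[0,R],\qquad \psi=1\ \text{ on }(R,\infty).$$

Let $B\subseteq W$ be a square of area $m$. Consider a weight $w:B^2\to[0,1]$ and a signed kernel $\tau(u,v;dr)$ from $B^2$ to $[0,R]$, both computed from $X$. Define

$$Df=wf-\tau f,\qquad (\tau f)(u,v)=\int f(r)\,\tau(u,v;dr), \tag{5}$$

with $Df=0$ outside $B^2$. We call $(w,\tau)$ a *scheme with imbalance $\beta$* for a class $\mathcal P$ if the following hold for a fixed constant $L$, all $u,v\in B$, all Borel sets $I\subseteq[0,R]$, all bounded $f$, and all laws in $\mathcal P$:

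$$|\tau|(u,v;[0,R])\le L,\qquad \int_B\{|\tau|(u,z;I)+|\tau|(z,u;I)\}\,dz\le L\nu(I), \tag{6}$$

$$\iint_{B^2}w\,1_I\,du\,dv\ge m\nu(I)/L, \tag{7}$$

$$\tau(u,v;\cdot)\ \text{is concentrated on }[0,\,|u-v|-1/L], \tag{8}$$

$$|EU(\psi Df)|\le m\beta\|f\|. \tag{9}$$

The weight selects pairs at the lags of interest, and $\tau$ selects their controls. By (8), a control pair is farther apart than the pair it replaces. Condition (9) says that the unknown intensities cancel, at least approximately.

Divide $[0,R]$ into $k=\lceil m^{2/5}\rceil$ equal bins, and let $\mathcal V$ be the $2k$-dimensional space of functions that are linear on each bin. Let $\hat\psi$ equal an element of $\mathcal V$ on $[0,R]$, equal one beyond $R$, and solve the linear system

$$U(\hat\psi Df)=0\quad\text{for all }f\in\mathcal V. \tag{10}$$

Set $\hat\psi=1$ if the system is singular. With $[\cdot]$ denoting truncation to $[b/2,2/b]$, define

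$$\hat K_B=\int_0^t[\hat\psi]^{-1}d\nu.$$

Write $\kappa^*(u)=\int\{|\kappa(u,v)|+|\kappa(v,u)|\}\,dv$.

**Proposition 1.** Suppose that $B$ carries a scheme with imbalance $\beta\le1$ for $\mathcal P\subseteq\mathcal P_0$, and that $m$ is large. For each law in $\mathcal P$, there are a nonrandom kernel $\kappa$ on $B^2$ with $|\kappa|,\kappa^*\le C$, and an event $\mathcal G$ with $P(\mathcal G^c)\le Cm^{-1/5}\log m$, such that

$$E\left[\left|\hat K_B-K(t)-\frac{U(\kappa)-EU(\kappa)}m\right|1_{\mathcal G}\right]\le C(\beta+m^{-3/5}). \tag{11}$$

Moreover, $\operatorname{var}U(\kappa)\le Cm$. If $N$ is a Cox process, then $\operatorname{var}U(\kappa)\ge cm$.

## 3. ESTIMATION WHEN THE LINK IS ARBITRARY

### 3.1 The Proposed Method

A *twin measure* on $B$ is a measure $J$ on $B^2$ that has total mass at least $cm$, has both marginals at most Lebesgue measure, and is concentrated on pairs $(x,y)$ satisfying

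$$X(x)=X(y),\qquad |x-y|\ge c,\qquad \operatorname{dist}(x,\partial B)\ge R.$$

Write $J(dx,dy)=dx\,J_x(dy)=dy\,J^y(dx)$ with subprobability kernels. Let $\chi(x,y,v)$ be the indicator that $|x-y|\ge c$, $|v-x|\le R$ and $(v-x)\cdot(y-x)\le0$. Thus $v$ lies in the half-disc at $x$ that faces away from $y$. We use $(y,v)$ as the control for $(x,v)$:

$$w(x,v)=\int\chi(x,y,v)\,J_x(dy),\qquad \tau(y,v;I)=\int\chi(x,y,v)1_I(|v-x|)\,J^y(dx). \tag{12}$$

The bounds on the marginals give (6). The integral in (7) equals $J(B^2)\nu(I)/2$. When $\chi=1$,

$$|y-v|^2\ge|x-v|^2+|x-y|^2,$$

so (8) holds if $1/L\le(R^2+c^2)^{1/2}-R$. Finally, for every link,

$$\iint (Df)\,\lambda(u)\lambda(v)\,du\,dv=\iint\chi\, f(|v-x|)\{\lambda(x)-\lambda(y)\}\lambda(v)\,dv\,J(dx,dy)=0. \tag{13}$$

In $\mathcal P_0^R$ we have $g\psi\equiv1$, so (12) is a scheme with $\beta=0$. If all twins are at least $\sqrt m/5$ apart, then (3), (6) and (13) show that it is a scheme for $\mathcal P_0$ with $\beta=Cm^{-3/2}$.

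### 3.2 Theoretical Justification

The occupation measure of $X$ on a set $A$ is $\mu_A(\cdot)=|\{u\in A:X(u)\in\cdot\}|$. We say that $X$ is *essentially one-to-one* if it is one-to-one outside a Lebesgue null set. This event has probability zero or one. We also consider the following condition:

$$P\big(\mu_{[0,1]^2}\text{ is not singular with respect to }\sigma\big)>0\quad\text{for some nonrandom probability measure }\sigma. \tag{14}$$

It holds whenever $X$ has an occupation density (Geman and Horowitz 1980).

**Theorem 1.** Let $X$ be stationary and ergodic.

(a) If $X$ is almost surely essentially one-to-one, then almost surely $e_n(\mathcal P_0^R)\ge c$ for all $n$.

(b) Otherwise, $cn^{-1/2}\le e_n(\mathcal P_0^R)\le Cn^{-1/2}$ with high probability, and $e_n(\mathcal P_0)\to0$ in probability.

(c) Under (14), $cn^{-1/2}\le e_n(\mathcal P_0)\le Cn^{-1/2}$ with high probability.

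Part (b) requires neither mixing nor continuity of $X$. It applies even if each covariate value occurs at no more than two locations in the plane.

## 4. ESTIMATION WHEN THE LINK IS SMOOTH

### 4.1 The Proposed Method

With many covariates, exact twins may not exist. We then match both members of a pair approximately, in such a way that the two errors multiply.

Let $X$ take values in $\mathbb R^p$ and let $s>0$. Choose squares $B_0,B_1,B_2\subset B$ of side $\sqrt m/5$, at mutual distances of at least $\sqrt m/5$. Partition $\mathbb R^p$ into cubes $\Delta$ of side $\varepsilon$. Let $P_\Delta$ be the vector of monomials of degree less than $s$ in the coordinates that map $\Delta$ onto the unit cube, with $P_\Delta=0$ outside $\Delta$. Its first entry is $1_\Delta$. Define

$$G_{i\Delta}=\frac1{|B_0|\varepsilon^p}\int_{B_i}P_\Delta\{X(u)\}P_\Delta\{X(u)\}^T\,du,\qquad i=0,1,2.$$

For a fixed large $M$, call $\Delta$ *good* if all eigenvalues of these three matrices lie in $[1/M,M]$. Let $A$ be the set of $x\in B_0$ for which $X(x)$ lies in a good cube. The construction succeeds if $|A|\ge3|B_0|/4$.

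For $i=1,2$, $u\in B_i$, and $x\in A$ with $X(x)\in\Delta$, define the local polynomial weight

$$Q_i(x,u)=\frac{P_\Delta\{X(x)\}^TG_{i\Delta}^{-1}P_\Delta\{X(u)\}}{|B_0|\varepsilon^p},$$

and let $Q_i=0$ elsewhere. Write $Q_i\lambda(x)=\int Q_i(x,u)\lambda(u)\,du$. A good cube satisfies $\mu_{B_j}(\Delta)\le M|B_0|\varepsilon^p$ for $j=0,1,2$, and $Q_i$ reproduces polynomials in $X$ of degree less than $s$. By Taylor's theorem,

$$\int|Q_i(x,u)|\,du\le C,\qquad \int|Q_i(x,u)|\,dx\le C,\qquad |\lambda-Q_i\lambda|\le C\varepsilon^s\ \text{ on }A. \tag{15}$$

Set $w=1_{A\times A}$ and $F(x,y)=w(x,y)f(|x-y|)$. Define $\tau$ by

$$(\tau f)(u,v)=\int Q_1(x,u)F(x,v)\,dx+\int F(u,y)Q_2(y,v)\,dy-\iint Q_1(x,u)F(x,y)Q_2(y,v)\,dx\,dy. \tag{16}$$

Taking absolute values in each term and using (15) gives (6). For large $m$ and $|h|\le R$, we have $|A\cap(A+h)|\ge|B_0|/4$, which gives (7). In every term of (16), $u$ and $v$ lie in different squares, so (8) holds. Finally,

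$$\iint(Df)\,\lambda(u)\lambda(v)\,du\,dv=\iint F(x,y)\,(\lambda-Q_1\lambda)(x)\,(\lambda-Q_2\lambda)(y)\,dx\,dy. \tag{17}$$

By (3), (15) and (17), this is a scheme for $\mathcal P_s$ with $\beta=C(\varepsilon^{2s}+m^{-3/2})$.

### 4.2 Theoretical Justification

Assume that $X$ has continuous paths, that $X(0)$ has a bounded continuous density $d_0$, and that $(X(0),X(h))$ has a density $d_h$ for $h\ne0$. For some $H\in(0,1]$, assume

$$\sup_{x,y}|d_h(x,y)-d_0(x)d_0(y)|\to0\quad\text{as }|h|\to\infty, \tag{18}$$

$$d_h(x,y)\le Cd_0(x)\min(1,|h|)^{-pH}, \tag{19}$$

$$E|X(h)-X(0)|^j\le C_j|h|^{jH}\quad\text{for all }j\ge1\text{ and }|h|\le1. \tag{20}$$

Condition (18) is a weak dependence condition with no prescribed rate. Conditions (19) and (20) say that increments are of size $|h|^H$ in all $p$ coordinates. All three hold if the coordinates are independent stationary Gaussian fields whose correlation $r(h)$ vanishes at infinity and satisfies $1-r(h)\asymp|h|^{2H}$ near zero.

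**Theorem 2.** Let $X$ be stationary and ergodic and satisfy the conditions of this subsection. Put

$$s_0=\frac14\Big(p-\frac2H\Big).$$

(a) If $s\ge0$ and $s>s_0$, then $cn^{-1/2}\le e_n(\mathcal P_s)\le Cn^{-1/2}$ with high probability.

(b) If $s=s_0>0$, then $cn^{-1/2}\le e_n(\mathcal P_s)=O_p(n^{-1/2})$.

(c) If $0<s<s_0$, then there is $\gamma>0$ such that $e_n(\mathcal P_s^R)\ge cn^{-1/2+\gamma}$ with high probability. If $s_0>0$, then also $e_n(\mathcal P_0^R)\ge c$ almost surely.

## 5. VARIANCE ESTIMATION

Divide $W$ into $\lceil\log n\rceil^2$ congruent subblocks. Keep those on which the relevant construction of Section 3.1 or 4.1 succeeds, using the constants and the value of $\varepsilon$ chosen in the Appendix. This selection depends only on $X$. Let $\hat K_1,\dots,\hat K_q$ be the resulting estimates, and define

$$\hat K=\frac1q\sum_{i=1}^q\hat K_i,\qquad \hat V=\frac1{q(q-1)}\sum_{i=1}^q(\hat K_i-\hat K)^2. \tag{21}$$

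This is a subseries variance estimator in the sense of Carlstein (1986). Because each subblock supplies its own controls, no separate term is needed for uncertainty about the intensity.

**Theorem 3.** Consider $\mathcal P_0^R$ in the setting of Theorem 1(b), $\mathcal P_0$ in that of Theorem 1(c), or $\mathcal P_s$ in that of Theorem 2(a). There are events $\Omega_n$ for $X$, with probabilities tending to one, such that the following holds along every sequence of maps in $\Omega_n$ and of laws in the class. For some centered variables $Y_n$ with variances $V_n=O(1/n)$,

$$\hat K-K(t)=Y_n+o_p(n^{-1/2}),\qquad n(\hat V-V_n)\to0\ \text{ in probability}.$$

If $\liminf nV_n>0$, then $\{\hat K-K(t)\}/\hat V^{1/2}$ converges in distribution to a standard normal variable. The condition on $V_n$ always holds for Cox processes.

## 6. APPLICATIONS

### 6.1 Categorical and Smooth Covariates

Condition (14) holds for every categorical covariate. It also holds if $p\le2$ and $X$ is continuously differentiable, with a derivative of rank $p$ at a given location with positive probability. Indeed, $X$ is then a submersion near that location, so its occupation measure has an absolutely continuous component.

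The rain forest analysis of Guan (2009) used a log-linear model in elevation and soil potassium. If such a pair of maps is modeled as a smooth ergodic field of this kind, Theorem 3 gives asymptotically exact intervals for $K(t)$ for every Cox process in $\mathcal P_0$. The link may have discontinuities and arbitrary interactions.

For the Gaussian fields of Section 4.2 with $H=1$, the threshold is $(p-2)/4$. Lipschitz links then permit root-$n$ estimation with up to six covariates, but not with seven.

### 6.2 Rough Covariates

Independent Gaussian covariates with exponential covariance have $H=1/2$. For up to three of them, root-$n$ estimation needs no smoothness of the link. For four, any positive Hölder smoothness suffices. For five or more, uniform consistency over measurable links is impossible. Rough covariates are therefore easier to adjust for than smooth ones, because they repeat their values more often.

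## 7. DISCUSSION

Under our assumptions, whether clustering can be separated from covariate effects is decided by the covariate map, which the analyst observes. The assumption that $X$ accounts for all of the inhomogeneity remains essential.

The results have several limitations. The lower bound on $g$ excludes hard-core and determinantal processes. The intervals are pointwise in $t$, and we have not studied efficiency or finite-sample performance. The lower bounds are conditional on $X$, so the least favorable links may depend on the map. We have not determined the exact rate below the threshold in Theorem 2, or the rate over $\mathcal P_0$ in Theorem 1(b) when (14) fails.

## APPENDIX: PROOFS

### A.1 Moment Bounds

**Lemma 1.** Assume (2) and (3).

(a) For every bounded kernel on $W^2$, $\operatorname{var}U(\kappa)\le C\{\iint\kappa^2+\int(\kappa^*)^2\}$.

(b) If $|\kappa_i|,\kappa_i^*\le C$ for $i\le j$, then $|\operatorname{cum}\{U(\kappa_1),\dots,U(\kappa_j)\}|\le C_jn$.

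(c) If in addition $\kappa_1$ and $\kappa_2$ are supported on $A_1^2$ and $A_2^2$ for nonoverlapping squares $A_1,A_2\subset W$, then $|\operatorname{cov}\{U(\kappa_1),U(\kappa_2)\}|\le C\sqrt n\log n$.

*Proof.* We use the standard diagram expansion (see Jolivet 1981). Represent each kernel by an edge. By Campbell's formula, a joint moment is a sum over ways of identifying endpoints of different edges. Expanding the joint intensities then partitions the resulting vertices into blocks, and a block of size $l$ carries a factor $c_l$. Each integral factorizes over the components connected by edges and blocks. The joint cumulant is therefore the finite sum over connected diagrams.

By (3), the integral of $|c_l|$ over any proper subset of its arguments is bounded. If one argument is fixed and the diameter is restricted to be at least $r$, the integral is $O\{(1+r)^{-1}\}$.

For (b), regard the blocks as nodes and choose a spanning tree. Bound the kernels outside the tree by their sup norms. At a leaf, first integrate all vertices except the one attached to the tree, and then integrate that vertex using $\kappa_i^*\le C$. Repeating this leaves the root block, whose integral is $O(n)$.

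For (c), diagrams with identified endpoints vanish. Every other connected diagram has a block containing a vertex $x\in A_1$ and a vertex in $A_2$. Taking this block as the root gives the bound

$$C\int_{A_1}\{1+\operatorname{dist}(x,\partial A_1)\}^{-1}dx\le C\sqrt n\log n.$$

For (a), call a block shared if it contains an endpoint of each of the two edges. A connected diagram has a shared block, so each unshared block is a single endpoint. Integrating such an endpoint replaces the corresponding $|\kappa|$ by at most $C\kappa^*$. Now apply the Cauchy–Schwarz inequality, with the product of the $|c_l|$ over the shared blocks as the weight. In each resulting factor, integrate the variables on which the squared function does not depend. Every shared block keeps at least one fixed variable, so these integrals are bounded. Each factor is thus at most $C\iint\kappa^2$ or $C\int(\kappa^*)^2$. ∎

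### A.2 Proof of Proposition 1

By (6) and the Cauchy–Schwarz inequality,

$$|Df|\le C\|f\|_\infty,\qquad (Df)^*\le C\|f\|,\qquad \iint(Df)^2\le Cm\|f\|^2. \tag{A.1}$$

The same bounds hold for $wf$ and $\tau f$ separately.

When a bin $I$ is rescaled to $[0,1]$, the measure $\nu/\nu(I)$ has density at least $x$ at the point $x$. Hence

$$\sup_If^2\le\frac C{\nu(I)}\int_If^2\,d\nu,\qquad f\in\mathcal V. \tag{A.2}$$

It follows that the orthogonal projection $\Pi$ onto $\mathcal V$ is bounded in sup norm. Let $\psi_k=\Pi\psi$ on $[0,R]$ and $\psi_k=1$ beyond $R$. By (2), $\|\psi_k-\psi\|_\infty\le Ck^{-3/2}$.

Define an operator $\hat T$ on $\mathcal V$ and a vector $S\in\mathcal V$ by

$$\langle\hat Tf,e\rangle=m^{-1}U(eDf),\qquad \langle S,f\rangle=m^{-1}U(\psi_kDf),\qquad e,f\in\mathcal V,$$

and put $T=E\hat T$. With $\hat h=\hat\psi-\psi_k\in\mathcal V$, equation (10) becomes

$$\langle\hat Tf,\hat h\rangle=-\langle S,f\rangle,\qquad f\in\mathcal V. \tag{A.3}$$

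*Step 1: $T^{-1}$ is bounded in both the $L^2$ norm and the sup norm.* Write $T=T_0-T_1$ according to (5). By (2) and (7), $\langle T_0f,e\rangle=\int fe\,a\,d\nu$ for a function $a$ with $c\le a\le C$. Thus $T_0^{-1}$ acts on each bin separately and is bounded in $L^2$. By (A.2), it is also bounded in sup norm.

By (A.1), $|\langle T_1f,e\rangle|$ is at most $C\|f\|\|e\|$, and also at most $C\|f\|_\infty\int|e|\,d\nu$. The first bound shows that $T_1$ is bounded in $L^2$. Taking $e=1_IT_1f$ in the second and using (A.2) shows that it is bounded in sup norm.

Suppose that $f$ vanishes on $[0,r)$. By (8), $T_1f$ vanishes on all bins contained in $[0,r+1/L)$. Once $R/k\le1/(2L)$, it follows that $T_0^{-1}T_1f$ vanishes on $[0,r+1/(2L))$. Hence $(T_0^{-1}T_1)^{j_0}=0$ for $j_0=\lceil2LR\rceil+1$, and

$$T^{-1}=\sum_{j=0}^{j_0-1}(T_0^{-1}T_1)^jT_0^{-1}.$$

Since $j_0$ does not depend on $k$, the claim follows.

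*Step 2: stochastic bounds.* Let $e_1,\dots,e_{2k}$ be an orthonormal basis of $\mathcal V$ in which each element is supported on one bin. By (9), (A.1) and Lemma 1(a),

$$\|ES\|\le C(\beta+k^{-3/2}),\qquad E\|S-ES\|^2\le Ck/m. \tag{A.4}$$

For a kernel supported on $|u-v|\le R$, we have $\int(\kappa^*)^2\le C\iint\kappa^2$. Lemma 1(a) therefore gives, for nonrandom $f\in\mathcal V$,

$$E\|(\hat T-T)f\|^2\le Cm^{-2}\sum_j\iint(e_jDf)^2\le C\|f\|_\infty^2\,k/m. \tag{A.5}$$

Put $\omega=\sum_je_j^2$. By (A.2), $\omega\le Ck^2/j$ on the $j$th bin. Thus $\int\omega^2d\nu\le Ck^2\log k$, and $\omega\le Ck$ at distances of at least $1/L$. Summing the first inequality in (A.5) over $f=e_i$ and using (8), we obtain

$$E\|\hat T-T\|_{\rm op}^2\le\frac C{m^2}\Big\{m\int\omega^2d\nu+k\sum_i\iint(\tau e_i)^2\Big\}\le\frac{Ck^2\log k}m.$$

Let $\mathcal G$ be the event that $\|\hat T-T\|_{\rm op}\le1/(2\|T^{-1}\|_{\rm op})$. Then $P(\mathcal G^c)\le Cm^{-1/5}\log m$. On $\mathcal G$, equation (A.3) has a unique solution, and $\|\hat h\|\le C\|S\|$.

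*Step 3: linearization.* Put

$$\ell=g^21_{[0,t]},\qquad f_*=T^{-1}\Pi\ell,\qquad \kappa=\psi_kDf_*.$$

Step 1 gives $\|f_*\|_\infty\le C$, so $|\kappa|,\kappa^*\le C$. By Lemma 1(a), $\operatorname{var}U(\kappa)\le Cm$.

For $x\in[b,1/b]$ and every real $y$,

$$\big|[y]^{-1}-x^{-1}+x^{-2}(y-x)\big|\le C(y-x)^2.$$

Therefore, on $\mathcal G$,

$$\hat K_B-K(t)=-\langle\ell,\hat h\rangle+O(k^{-3/2}+\|S\|^2).$$

By (A.3),

$$-\langle\ell,\hat h\rangle=-\langle Tf_*,\hat h\rangle=\langle S,f_*\rangle+\langle(\hat T-T)f_*,\hat h\rangle.$$

The first term on the right is $U(\kappa)/m$, and its mean is $O(\beta+k^{-3/2})$. By (A.4), (A.5) and the Cauchy–Schwarz inequality, the other terms have expected absolute value $O(\beta+k^{-3/2}+k/m)$ on $\mathcal G$. Since $k\asymp m^{2/5}$, this proves (11).

*Step 4: Cox processes.* Let $\bar\kappa$ be the symmetrization of $\kappa$. For large $m$,

$$c\le\langle\ell,\psi_k\rangle=\langle Tf_*,\psi_k\rangle=\frac1m\iint_{|u-v|\le R}\bar\kappa\,\lambda_2\le C\Big(\frac1m\iint\bar\kappa^2\Big)^{1/2}.$$

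Given the driving measure $\Lambda$, the variance formula for Poisson $U$-statistics gives $\operatorname{var}\{U(\kappa)\mid\Lambda\}\ge2\iint\bar\kappa^2\,d\Lambda\,d\Lambda$. Hence $\operatorname{var}U(\kappa)\ge2\iint\bar\kappa^2\lambda_2\ge cm$. ∎

### A.3 A Comparison of Cox Processes

Put $r_0=\min(R,1/2)$. From a unit-rate Poisson process, delete every point that has a neighbor within $2r_0$, and call the result $\Phi$. Let $\varphi$ be a nonzero smooth radial function with values in $[0,1]$, supported in the disc of radius $r_0/2$. With independent fair signs $\xi_z$, set

$$Z(u)=\sum_{z\in\Phi}\xi_z\varphi(u-z).$$

Let $P_\delta$ be the law of the Cox process driven by $1+\delta Z$. Its intensity is one, and $g-1$ is a positive multiple of $\delta^2\varphi*\varphi$. Thus $g=1$ beyond $R$, and $K(t)=\pi t^2+c_0\delta^2$ with $c_0>0$.

We have $|Z|\le1$, and the restrictions of $Z$ to sets more than $3$ apart are independent. For $j\ge2$, $c_j$ is $\delta^j$ times a joint cumulant of $Z$. It is therefore at most $\delta^jj^j$ in absolute value, and it vanishes when the diameter exceeds $3j$. Since $(1+3j)^{2j-1}\le16^jj^{2j}$, condition (3) holds for $\delta\le1/16$. Consequently, for all small $\delta$, $P_\delta$ belongs to every class $\mathcal P_s^R$.

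**Lemma 2.** Given $\Phi$, let $\varphi_z:W\to[0,1]$, $z\in\Phi$, be functions that do not depend on the signs and that vanish outside the disc of radius $r_0$ about $z$. Suppose that, for every $\Phi$ and all signs:

- the function $1+\delta\sum_z\xi_z\varphi_z$ is the intensity on $W$ of a Poisson process in $\mathcal P_s^R$;
- $\sum_z\int_W\{\varphi_z(u)-\varphi(u-z)\}^2du\le\Xi$.

If $\delta$ and $\delta^4\Xi$ are at most a sufficiently small constant, then $e_n(\mathcal P_s^R)\ge c_0\delta^2/2$.

*Proof.* Let $P'$ be the mixture of these Poisson laws. Given $\Phi$, both $P_\delta$ and $P'$ factorize over the disjoint discs, and they agree on the rest of $W$.

Consider the intersection of one disc with $W$, which has area less than one. Write $f_1=\varphi(\cdot-z)$ and $f_2=\varphi_z$. For a configuration $x_1,\dots,x_l$ in this set, define the entire functions

$$L_i(y)=\exp\Big(-y\int f_i\Big)\prod_{j\le l}\{1+yf_i(x_j)\}.$$

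The two densities relative to the unit-rate Poisson law are $\{L_i(\delta)+L_i(-\delta)\}/2$. Each is at least $e^{-1}2^{-l}$. On the complex circle $|y|=1$, telescoping the products gives

$$|L_1(y)-L_2(y)|\le e\,2^l\Theta,\qquad \Theta=\sum_{j\le l}|f_1-f_2|(x_j)+\int|f_1-f_2|.$$

Since $L_1(0)=L_2(0)$, Cauchy's estimates show that the two densities differ by at most $C\delta^22^l\Theta$. Their squared Hellinger distance is therefore at most

$$C\delta^4E(8^l\Theta^2)\le C\delta^4\int(f_1-f_2)^2.$$

The last step follows by changing the Poisson rate from one to eight.

Squared Hellinger distances are subadditive over products. After averaging over $\Phi$, the total variation distance between $P_\delta$ and $P'$ on $W$ is at most $C\delta^2\Xi^{1/2}\le1/4$.

Every Poisson process has $K(t)=\pi t^2$. An estimator satisfying the requirement in (4) with $x<c_0\delta^2/2$ would thus give an event of probability at least $3/4$ under $P'$ and at most $1/4$ under $P_\delta$. This is impossible. ∎

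Taking $\varphi_z=0$, $\Xi=n$ and $\delta^2=cn^{-1/2}$ proves every lower bound of the form $cn^{-1/2}$ in Theorems 1 and 2.

### A.4 Proof of Theorem 1

For squares $A$ and $A'$, let $\operatorname{ov}(A,A')$ be the total mass of $\mu_A\wedge\mu_{A'}$. It is measurable, being the infimum of $\mu_A(E)+\mu_{A'}(E^c)$ over a countable generating algebra.

Take the conditional laws of uniform points of $A$ and $A'$ given their covariate value, and integrate their product against $\mu_A\wedge\mu_{A'}$. This gives a measure on $A\times A'$ of mass $\operatorname{ov}(A,A')$. Its marginals are at most Lebesgue measure, and it is concentrated on $\{X(x)=X(y)\}$. We call it the coupling of $A$ and $A'$.

The map $X$ is essentially one-to-one if and only if $\operatorname{ov}(A,A')=0$ for all disjoint closed dyadic squares of equal size. A nonzero coupling excludes essential injectivity. Conversely, if the overlap is zero, then $X$ maps $A$ and $A'$ to disjoint sets after a null set is removed. Removing countably many such null sets makes $X$ one-to-one. Essential injectivity is thus a measurable, shift-invariant event, and it has probability zero or one.

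*Part (a).* An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris 1995, sec. 15). Hence each realization of $1+\delta Z$ equals $\rho\circ X$ almost everywhere for an admissible measurable $\rho$. Apply Lemma 2 with $\varphi_z=\varphi(\cdot-z)$, $\Xi=0$ and a fixed small $\delta$.

*Part (b), bounded range.* There are disjoint closed squares $A,A'$, of the same side $a$, with $E\operatorname{ov}(A,A')>0$. Remove a strip of sufficiently large fixed width along the boundary of $B$, and call the remainder $B^-$. By the mean ergodic theorem, with high probability

$$\int_{B^-}\operatorname{ov}(A+z,A'+z)\,dz\ge cm.$$

By averaging, some translate of the lattice $a\mathbb Z^2$ satisfies $\sum_z\operatorname{ov}(A+z,A'+z)\ge cm/a^2$, where the sum is over its points in $B^-$. The squares $A+z$ do not overlap one another, and neither do the squares $A'+z$. The sum of their couplings is therefore a twin measure. Section 3.1 and Proposition 1, with $B=W$ and $\beta=0$, give the upper bound.

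*Part (b), consistency over $\mathcal P_0$.* Fix $R'\ge R$, and construct (12) on $W$ with $R'$ in place of $R$. Conditions (6)–(8) and identity (13) hold, with a constant $L$ that depends on $R'$. Divide $[0,R']$ into bins of fixed length $\eta\le1/(2L)$. Define a step function $\tilde\psi$, equal to one beyond $R'$, by

$$\tilde\psi|_I=U(\tilde\psi\,\tau1_I)\big/U(w1_I).$$

By (8), this is a recursion from right to left. Define $\psi^\circ$ by the same recursion with $EU$ in place of $U$. The recursion involves finitely many statistics $n^{-1}U$. Each has bounded mean and variance $O(1/n)$, and the denominators have means bounded below. Hence $\tilde\psi-\psi^\circ\to0$ in probability, uniformly over $\mathcal P_0$.

By (13), the nonnegative weights $(w1_I)\lambda(u)\lambda(v)$ and $(\tau1_I)\lambda(u)\lambda(v)$ have equal integrals. Thus $\psi^\circ|_I$, multiplied by an average of $g$ over $I$, equals an average of $g\psi^\circ$ over lags of at least $\inf I+1/L$. On each bin, $\log g$ varies by at most $C\eta$. After at most $2LR'+2$ iterations, all lags exceed $R'$. Therefore

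$$\sup_{[0,R']}|\log(g\psi^\circ)|\le C\eta(2LR'+2)+C(R')^{-3},$$

where $C$ does not depend on $R'$. Choose $R'$ large and then $\eta$ small. The estimator $\int_0^t[\tilde\psi]^{-1}d\nu$ then attains any prescribed accuracy with probability tending to one.

*Part (c).* Let $F_z\in L^1(\sigma)$ be a jointly measurable, stationary version of the density of the absolutely continuous part of $\mu_{z+[0,1]^2}$. By (14), $EF_0\ne0$. For a square $A$, put $A^-=\{z:z+[0,1]^2\subset A\}$. Then

$$\mu_A\ge\Big(\int_{A^-}F_z\,dz\Big)\sigma.$$

The mean ergodic theorem extends to integrable variables in the separable space $L^1(\sigma)$ by approximation with simple functions. Hence, as $A$ grows, $|A|^{-1}\int_{A^-}F_z\,dz\to EF_0$ in $L^1(\sigma)$, in probability.

Choose squares $A,A'\subset B$ of side $\sqrt m/5$, at distance at least $\sqrt m/5$ from each other and from $\partial B$. With high probability, $\operatorname{ov}(A,A')\ge cm$. Their coupling is then a twin measure, and it gives a scheme for $\mathcal P_0$ with $\beta=Cm^{-3/2}$. Proposition 1 with $B=W$ completes the proof. ∎

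### A.5 Proof of Theorem 2

Condition (19) implies

$$P\{|X(u)-X(v)|\le\varepsilon\}\le C\varepsilon^p\min(1,|u-v|)^{-pH}. \tag{A.6}$$

*Upper bound for $s=0>s_0$.* Here $pH<2$, so the last factor in (A.6) is locally integrable. Write $\mu=\mu_{[0,1]^2}$. By Fatou's lemma, almost surely

$$\liminf_{\varepsilon\to0}\varepsilon^{-p}\mu\{y:|y-x|\le\varepsilon\}<\infty\quad\text{for }\mu\text{-almost every }x.$$

A finite measure with this property is absolutely continuous with respect to Lebesgue measure (Mattila 1995, theorem 2.12). Thus (14) holds, and Theorem 1(c) applies.

*Upper bounds for $s>0$.* Each entry of $P_\Delta P_\Delta^T$ is bounded by $1_\Delta$. The covariance of its values at $X(0)$ and $X(h)$ is, in absolute value, at most $C\min(\varepsilon^p,\varepsilon^{2p}|h|^{-pH})$ for $|h|\le1$. For $|h|>1$ it is at most $\varepsilon^{2p}\sup|d_h-d_0\otimes d_0|$. By (18) and (19), every entry of every $G_{i\Delta}$ therefore has variance at most

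$$v_m=\frac Cm\int_{|h|\le1}\min(\varepsilon^{-p},|h|^{-pH})\,dh+o(1),$$

where the $o(1)$ term does not depend on $\varepsilon$ or $\Delta$. The integral is $O(\varepsilon^{-4s_0})$ if $s_0>0$, and $O\{\log(1/\varepsilon)\}$ otherwise.

Choose a compact set $\mathcal C\subset\{d_0>0\}$ with $P\{X(0)\in\mathcal C\}\ge0.9$. For small $\varepsilon$, $d_0$ is bounded above and away from zero on the $O(\varepsilon^{-p})$ cubes that meet $\mathcal C$. Choose $M$ so that the eigenvalues of $EG_{i\Delta}$ lie in $[2/M,M/2]$ for these cubes. The Chebyshev and Cauchy–Schwarz inequalities give

$$P(\Delta\text{ is not good})\le Cv_m,\qquad E\big[(G_{0\Delta})_{11}1\{\Delta\text{ is not good}\}\big]\le Cv_m.$$

Hence the expected fraction of $B_0$ mapped into cubes that meet $\mathcal C$ and are not good is $O(v_m)$. By ergodicity, the fraction mapped outside $\mathcal C$ is at most $0.1+o_p(1)$. The construction of Section 4.1 thus succeeds with probability at least $1-Cv_m-o(1)$.

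If $s>s_0$, take $\varepsilon=m^{-\alpha}$ with $4s\alpha>1>4s_0\alpha$. Then $v_m\to0$, and $\beta=O(m^{-1/2-c})$. Proposition 1 with $B=W$ proves (a).

If $s=s_0>0$, take $B=W$ and $\varepsilon=(a/n)^{1/(4s_0)}$. The construction succeeds with probability at least $1-C/a-o(1)$, and $\beta=O\{(a/n)^{1/2}\}$. Since $a$ can be arbitrarily large, this proves (b).

*Lower bound for $0<s<s_0$.* Choose $\alpha$ with $4s\alpha<1<4s_0\alpha$, and then $H'<H$ with $\alpha(p-2/H')>1$. Put

$$\varepsilon=n^{-\alpha},\qquad \zeta=\varepsilon^{1/H'},\qquad \eta=n^{-\gamma}.$$

Take $\gamma>0$ so small that

$$\zeta=o(\eta),\qquad n\zeta^{-2}\varepsilon^p\eta^{-pH}\le\eta^3,\qquad n^{-1/4+\gamma/2}\le\varepsilon^s. \tag{A.7}$$

Fix $H''\in(H',H)$. By (20) and Kolmogorov's continuity theorem, the $H''$-Hölder constant of $X$ on a square of side two has moments of all orders. A union bound over $O(n)$ overlapping squares shows that, with high probability, these constants are at most $\zeta^{H'-H''}$ throughout $W$. On that event, $|X(u)-X(v)|\le\varepsilon$ whenever $u,v\in W$ and $|u-v|\le\zeta$.

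Call $u\in W$ *exceptional* if some $v\in W$ satisfies $|u-v|>\eta$ and $|X(u)-X(v)|\le\varepsilon$. Fix a $\zeta$-net of $W$ with $O(n\zeta^{-2})$ points. On the preceding event, each exceptional $u$ has a net point $z$ with $|u-z|>\eta/2$ and $|X(u)-X(z)|\le2\varepsilon$. For fixed $u$, this has probability $O(\eta^3)$ by (A.6) and (A.7). By Markov's inequality, the exceptional set has area at most $n\eta^2$ with high probability. Fix a map $X$ with this property.

Let $\{\theta_i\}$ be a smooth nonnegative partition of unity on $\mathbb R^p$ whose supports have diameter at most $\varepsilon$ and bounded overlap, and whose derivatives of order $l$ are $O(\varepsilon^{-l})$. Retain $i$ if the set $\{u\in W:\theta_i(X(u))>0\}$ is nonempty and has diameter at most $2\eta$. In that case, choose a point $u_i$ in this set. With $Z$ as in Section A.3, define

$$\rho=1+\delta\sum_{i\text{ retained}}Z(u_i)\theta_i,\qquad \delta=c_1n^{-1/4+\gamma/2}.$$

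By (A.7), $\|\rho-1\|_{C^s}\le C\delta\varepsilon^{-s}\le Cc_1$. Thus $\rho$ is an admissible link when $c_1$ is small. On $W$,

$$\rho\circ X=1+\delta\sum_z\xi_z\varphi_z,\qquad \varphi_z(u)=\sum_{i\text{ retained}}\theta_i\{X(u)\}\,\varphi(u_i-z).$$

Each $\varphi_z$ takes values in $[0,1]$. It vanishes at distances greater than $r_0/2+2\eta$ from $z$, and $r_0/2+2\eta<r_0$ for large $n$.

If $u$ is not exceptional, every $i$ with $\theta_i\{X(u)\}>0$ is retained. In that case $|\varphi_z(u)-\varphi(u-z)|\le C\eta$. Since the discs are disjoint, Lemma 2 applies with $\Xi=Cn\eta^2$, for which $\delta^4\Xi=Cc_1^4$. This gives $e_n(\mathcal P_s^R)\ge cn^{-1/2+\gamma}$.

Finally, let $s_0>0$ and choose any $s\in(0,s_0)$. Since $\mathcal P_s^R\subset\mathcal P_0^R$, the bound just proved excludes case (b) of Theorem 1. Case (a) therefore holds, and $e_n(\mathcal P_0^R)\ge c$ almost surely. ∎

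### A.6 Proof of Theorem 3

Each subblock has area $m=n/\lceil\log n\rceil^2$. By Sections A.4 and A.5, in each of the three settings the construction succeeds on a given subblock with probability tending to one, with $\beta=o(n^{-1/2})$. By stationarity and Markov's inequality, it succeeds on at least half of the subblocks with high probability. Let $\Omega_n$ be this event. On $\Omega_n$, $q\asymp\log^2n$ and $qm\asymp n$.

Let $\kappa_i$ be the kernel of Proposition 1 for the $i$th retained subblock. Put

$$U_i=U(\kappa_i)-EU(\kappa_i),\qquad Y_n=\frac1{qm}\sum_iU_i,\qquad r_i=\hat K_i-K(t)-U_i/m.$$

The events $\mathcal G$ for the subblocks hold simultaneously with probability tending to one. By (11), $\sum_i|r_i|=o_p(qn^{-1/2})$. This proves the expansion of $\hat K$. Lemma 1(b), applied to $\sum_i\kappa_i$, gives $V_n=O(1/n)$.

The quantity $\hat V^{1/2}$ is a seminorm of $(\hat K_1,\dots,\hat K_q)$ that vanishes on constant vectors. Hence $\hat V^{1/2}=\tilde V^{1/2}+o_p(n^{-1/2})$, where

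$$\tilde V=\frac{\sum_iU_i^2-q^{-1}(\sum_iU_i)^2}{q(q-1)m^2}.$$

The second term in the numerator is $O_p(n/q)=o_p(n)$. By Lemma 1(c),

$$E\sum_iU_i^2=\operatorname{var}\Big(\sum_iU_i\Big)+O(q^2\sqrt n\log n).$$

By Lemma 1 and the bound $\operatorname{var}U_i\le Cm$,

$$\operatorname{var}\Big(\sum_iU_i^2\Big)=\sum_{i,j}\big\{\operatorname{cum}(U_i,U_i,U_j,U_j)+2\operatorname{cov}(U_i,U_j)^2\big\}\le C(q^2n\log^2n+qm^2)=o(n^2).$$

It follows that $n(\tilde V-V_n)\to0$ in probability, and hence that $n(\hat V-V_n)\to0$ in probability.

If $\liminf nV_n>0$, Lemma 1(b) shows that the $j$th cumulant of $Y_n/V_n^{1/2}$ is $O(n^{1-j/2})$ for every $j\ge3$. Asymptotic normality follows from the method of moments, and Slutsky's theorem gives the studentized statement.

For a Cox process, Proposition 1 and Lemma 1(c) give $\operatorname{var}(\sum_iU_i)\ge cqm-o(n)$. Thus $\liminf nV_n>0$. ∎

## REFERENCES

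- Aronow PM, Lopatto P. Nearly-Minimax Variance Estimation Under Rough Random Design. 2026. arXiv:2607.13170.
- Baddeley A, Chang YM, Song Y, Turner R. Nonparametric Estimation of the Dependence of a Spatial Point Process on Spatial Covariates. *Statistics and Its Interface* 2012;5:221–236.
- Baddeley AJ, Møller J, Waagepetersen R. Non- and Semi-Parametric Estimation of Interaction in Inhomogeneous Point Patterns. *Statistica Neerlandica* 2000;54:329–350.
- Bartlett MS. The Spectral Analysis of Two-Dimensional Point Processes. *Biometrika* 1964;51:299–311.
- Cai TT, Levine M, Wang L. Variance Function Estimation in Multivariate Nonparametric Regression With Fixed Design. *Journal of Multivariate Analysis* 2009;100:126–136.
- Carlstein E. The Use of Subseries Values for Estimating the Variance of a General Statistic From a Stationary Sequence. *The Annals of Statistics* 1986;14:1171–1179.
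- Diggle PJ, Gómez-Rubio V, Brown PE, Chetwynd AG, Gooding S. Second-Order Analysis of Inhomogeneous Spatial Point Processes Using Case-Control Data. *Biometrics* 2007;63:550–557.
- Geman D, Horowitz J. Occupation Densities. *The Annals of Probability* 1980;8:1–67.
- Giordano M, Kirichenko A, Rousseau J. Nonparametric Bayesian Intensity Estimation for Covariate-Driven Inhomogeneous Point Processes. 2023. arXiv:2312.14073.
- Guan Y. On Consistent Nonparametric Intensity Estimation for Inhomogeneous Spatial Point Processes. *Journal of the American Statistical Association* 2008;103:1238–1247.
- Guan Y. On Nonparametric Variance Estimation for Second-Order Statistics of Inhomogeneous Spatial Point Processes With a Known Parametric Intensity Form. *Journal of the American Statistical Association* 2009;104:1482–1491.
- Jolivet E. Central Limit Theorem and Convergence of Empirical Processes for Stationary Point Processes. In: Bartfai P, Tomko J, editors. *Point Processes and Queuing Problems*. New York: Elsevier; 1981. p. 117–161.
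- Kechris AS. *Classical Descriptive Set Theory*. New York: Springer; 1995.
- Landy SD, Szalay AS. Bias and Variance of Angular Correlation Functions. *The Astrophysical Journal* 1993;412:64–71.
- Lin X, Park B, Zahasky C, Kang H. Semiparametric Spatial Point Processes. 2025. arXiv:2410.04359.
- Mattila P. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge University Press; 1995.
- Perkel DH, Gerstein GL, Moore GP. Neuronal Spike Trains and Stochastic Point Processes. II. Simultaneous Spike Trains. *Biophysical Journal* 1967;7:419–440.
- Robins J, Li L, Tchetgen E, van der Vaart A. Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals. In: *Probability and Statistics: Essays in Honor of David A. Freedman*. Institute of Mathematical Statistics; 2008. p. 335–421.
- Shaw T, Møller J, Waagepetersen R. Globally Intensity-Reweighted Estimators for *K*- and Pair Correlation Functions. *Australian & New Zealand Journal of Statistics* 2021;63:93–118.
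- Svane AM, Biscio C, Waagepetersen R. A Functional Central Limit Theorem for the *K*-Function With an Estimated Intensity Function. 2023. arXiv:2309.12834.
- Waagepetersen R, Guan Y. Two-Step Estimation for Inhomogeneous Spatial Point Processes. *Journal of the Royal Statistical Society, Ser. B* 2009;71:685–702.
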